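# Boosting Is an Optimal Approximation Algorithm for Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

On $N$ examples, boosting comes within $\varepsilon$ of the maximum margin using about $2\ln(N)/\varepsilon^2$ base hypotheses. The known lower bounds come from samples on which no small ensemble exists. We show that the bound cannot be improved in polynomial time even when a very small ensemble attains the maximum margin exactly, unless NP = RP. This includes the constant 2. In particular, if a plain majority of $k$ hypotheses classifies a sample correctly, then AdaBoost finds a consistent vote of about $2k^2\ln N$ hypotheses, while finding one of $(2-\delta)k^2\ln N$ is NP-hard under randomized reductions. The same reduction shows that the size of the smallest vote with a prescribed margin cannot be approximated within a factor $N^{1-\delta}$.

## 1 Introduction

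A boosting algorithm returns a *vote*, that is, a convex combination of base hypotheses. Its *margin* is the smallest value of $y_if(\mathbf x_i)$ over the $N$ training examples, where $f$ is the combination. Its *size* is the number of hypotheses with positive weight. One would like a large margin and a small size, since every hypothesis has to be stored and evaluated.

Rätsch and Warmuth [23] showed that a variant of AdaBoost [11] comes within $\varepsilon$ of the maximum margin $\varrho^*$ with size at most

$$\lceil 2\ln(N)/\varepsilon^2\rceil+1, \tag{1}$$

however large the base class is (see also [24]). Klein and Young [15] gave instances that require this order. Grønlund, Larsen and Mathiasen [12] settled the worst case as $\Theta(\ln(N\varepsilon^2)/\varepsilon^2)$. Fewer hypotheses can suffice under assumptions on the class and with other aggregation rules [1, 21].

In the instances behind these lower bounds *every* good vote is large. They say nothing about the case that motivates ensemble pruning [17], where a small good vote exists and the task is to find it. Suppose a plain majority of $k$ hypotheses is correct on the sample. Then $\varrho^*\ge 1/k$, and AdaBoost returns a consistent vote of size about $2k^2\ln N$. An algorithm that inspects the whole base class might be expected to come much closer to $k$.

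We prove that it cannot. Let the base class be finite and given explicitly, and let $\delta>0$. Each of the following tasks is NP-hard under randomized reductions (cf. Theorem 7 and Corollary 8).

- **(A)** Given that an unweighted majority of $k$ hypotheses is consistent, find a consistent vote of size at most $(2-\delta)k^2\ln N$.
- **(B)** Given that at most $\varepsilon^{-\delta}$ hypotheses attain the margin $\varrho^*$, find a vote of margin at least $\varrho^*-\varepsilon$ and size at most $(2-\delta)\ln(N)/\varepsilon^2$.
- **(C)** Given $\theta\le\varrho^*$, find a vote of margin at least $\theta$ whose size is within a factor $N^{1-\delta}$ of the smallest.

All three are tight. The first two match (1), and linear programming finds a maximum margin vote of size at most $N+1$. Thus boosting has the status that Feige [9] and Dinur and Steurer [8] established for the greedy set cover algorithm.

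The hardness of pruning a given ensemble was studied in [26]. For sparse separating hyperplanes and sparse regression, Amaldi and Kann [2] and Foster, Karloff and Thaler [10] excluded factors $2^{\log^{1-\delta}M}$, where $M$ is the number of variables, assuming that NP has no quasi-polynomial algorithms. Polynomial factors were recently obtained for the closest vector and nearest codeword problems by an algebraic reconstruction from sparse tables [20]. Statement (A) needs a gap that exceeds the optimum $k$ itself, tolerates approximate solutions, and loses no constant factor.

We obtain this gap by committing to a probabilistically checkable proof with a hash tree, an idea of Merkle [18] and Kilian [14], using one seed per level as in [19]. No cryptographic assumption is needed. A small vote can give substantial weight to only a few values, and a lossless expander rarely confuses a few values.

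Section 2 presents the reduction in two parts. Section 3 analyzes the first part (cf. Theorem 5), proves the main result (cf. Theorem 7) and derives its consequences, including one for hyperplanes with coefficients of either sign. Section 4 concludes.

## 2 The Reduction

An instance is a matrix $U\in\{-1,+1\}^{N\times M}$ with $U_{ij}=y_ih_j(\mathbf x_i)$. Every sign matrix arises in this way, with the coordinates of $\mathbf x$ as hypotheses. A vote is a probability vector $\boldsymbol\alpha$, and its margin is $\min_i(U\boldsymbol\alpha)_i$.

Fix an integer $a\ge1$ and rationals $b>2$ and $0<\delta<1$. Put $\beta=\delta/1000$. The PCP theorem (cf. Theorem 1) turns a Boolean formula into at most $n$ *checks* on at most $n$ Boolean variables. Each check reads at most $t=t(\beta)$ variables. Set

$$r=t+5,\qquad L=400ar,\qquad C=\left\lceil\frac{90(L+r)}{\min(1,b-2)}\right\rceil,\qquad \ell=n^C .$$

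We take $n$ sufficiently large throughout. Constants in $O(\cdot)$ may depend on $a,b,\delta$.

The first part of the reduction builds a system of constraints over a large alphabet $W$. Let $F$ be the power of two with $\log_2n\le F<2\log_2n$, and put

$$J=\lceil\log_Fn\rceil,\qquad Q=F^7,\qquad q=Q^2,\qquad W=\mathbb F_q^m,$$

where $m$ is the least integer with $Q^m\ge\ell^{17}$. Then $m\le F$ and $\ell\le|W|\le\ell^{35}$.

Identify $W^F$ with the polynomials over $\mathbb F_q$ of degree less than $Fm$, and fix an irreducible polynomial $E$ of degree $Fm$. For a *seed* $s\in\mathbb F_q$ define $\Phi_s:W^F\to W$ by

$$\Phi_s(g)=\big((g^{Q^i}\bmod E)(s)\big)_{i=0}^{m-1}. \tag{2}$$

These are the maps of Guruswami, Umans and Vadhan [13]. They are additive, because $Q$ is a power of the characteristic (cf. [7]).

**Algorithm 1** The constraint system. All variables range over $W$.

1. **Leaves.** Place the Boolean variables at leaves of a complete $F$-ary tree of height $J$. Give each leaf $v$ a variable $z_v$. Two fixed elements of $W$ stand for true and false. Each check becomes the constraint that its leaves hold truth values satisfying it.
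2. **Do for** $j=1,\dots,J$, each node $v$ of height $j$, and each $\sigma\in\mathbb F_q^{j-1}$. Let the *block* $Y=(y_1,\dots,y_F)$ list the variables $z_{v',\sigma}$ of the children $v'$ of $v$.
   - (a) For each seed $s$, create *partial sums* $\pi_1,\dots,\pi_F$ with the constraints $\pi_i=\pi_{i-1}+\Phi_s(0,\dots,y_i,\dots,0)$, where $\pi_0=0$. Let $z_{v,(\sigma,s)}$ be the variable $\pi_F$.
   - (b) Build a complete binary tree with leaves $y_1,\dots,y_F$. For each of its nodes of height $i\ge1$ and each $(\tau_1,\dots,\tau_i)\in\mathbb F_q^i$, create a variable constrained to equal $\Phi_{\tau_i}(y,y',0,\dots,0)$. Here $y,y'$ are the variables of the two children for $(\tau_1,\dots,\tau_{i-1})$. The variable at the root is the *tag* of $Y$ for $\tau$.
3. **Do for** each *query* $u$, which consists of a check, a sequence $\sigma\in\mathbb F_q^J$ and a sequence $\tau\in\mathbb F_q^{\log_2F}$.
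   - (a) At each inner node above a leaf of the check, the sequences $\sigma,\tau$ select one block, one list of partial sums and one binary tree of variables. These are the variables of $u$. There are at most $3tJF\le\binom J3$ of them. Give each its own three-element set $I\subseteq\{1,\dots,J\}$ and the second name $f_u(\mathbf 1_I)$.
   - (b) For every other $\mathbf p\in\mathbb F_q^J$, create a new variable $f_u(\mathbf p)$.
   - (c) For any five distinct points on a line in $\mathbb F_q^J$, require that the values of $f_u$ fit a polynomial of degree at most three with coefficients in $W$.
4. **Output** the system and its list of *anchors* $f_u(\mathbf p)$, indexed by the pairs $(u,\mathbf p)$.

Step 2a is the hash tree. Its fan-in is logarithmic so that the number $q^J$ of seed sequences is polynomial. A block is then too long to be read at once, and the tag serves as a short name for it. Step 3 ensures that if one variable of a query is unpredictable, then so are almost all its anchors.

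An assignment to a set of variables is *legal* if it satisfies all constraints lying inside that set. The second part of the reduction makes one hypothesis out of each legal assignment to a few variables.

**Algorithm 2** The sample.

1. **Hypotheses.** A *panel* is a sequence of $L$ positions in the list of anchors, followed by $r$ variables. Let $P$ be the number of panels. A *state* of a panel is a legal assignment to the variables occurring in it. Give each panel $c=2\ell^{80r}$ *ordinary seats*, and create one hypothesis for each seat and each state of its panel. Add $G$ *spare seats* with one hypothesis each, where $G$ is the least odd integer above $1/\beta$. Set
$$k=Pc+G,\qquad \varepsilon=k^{-a},\qquad N=\lceil\varepsilon^{-b}\rceil .$$
2. **Fixed examples.** In these rows all hypotheses of a seat have the same entry. Fix a sign pattern $\chi$ of sum 1 on the spare seats.
   - (a) Take the $Pc$ cyclic shifts of a pattern of sum $G+1$ on the ordinary seats, with $-1$ on all spare seats.
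   - (b) Take the $G$ cyclic shifts of $\chi$. Extend each by a fixed pattern of sum 0 on the ordinary seats, and also by the negative of that pattern.
3. **Random examples.** Draw the remaining rows independently. The spare seats get a uniformly random cyclic shift of $\chi$. Each ordinary hypothesis gets a *key* and a sign from one of two tests, chosen by a fair coin.
   - (a) *Comparison.* Choose uniformly a triple $(e,e',V)$, where $e\ne e'$ are panels and $V$ is a possibly empty set of variables common to both. The key of a hypothesis of $e$ or $e'$ is the restriction of its state to $V$. Its sign is $+$ for $e$ and $-$ for $e'$. All other ordinary hypotheses share one further key, with sign $+$ on half the seats of each panel and $-$ on the rest.
   - (b) *Pairing.* Choose a uniformly random perfect matching of the seats of each panel. The key of a hypothesis consists of its pair of seats and its state. The two seats of a pair get opposite signs.

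   Draw an independent uniform $\xi\in\{-1,+1\}$ for each key. The entry of a hypothesis is its sign times the $\xi$ of its key.
4. **Output** $U$ and $k$.

A solution of the system selects one hypothesis per seat, and in every test the ordinary ones cancel exactly. This use of complementary random sets goes back to the set cover reductions [16, 9]. We will show that, if there is no solution, a small vote that passes the comparisons cancels almost nothing in the pairing test. It then behaves like a vote of independent random hypotheses.

## 3 Detailed Analysis

### 3.1 Proofs, hashing and random signs

We use the PCP theorem with constantly many independent repetitions.

**Theorem 1 ([3, 4]).** *For every $\beta>0$ there are a constant $t$ and a polynomial-time map from formulas to lists of checks, each on at most $t$ Boolean variables, with the following property. If the formula is satisfiable, some assignment satisfies all checks. Otherwise no assignment satisfies more than a fraction $\beta$ of them.*

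The maps (2) are almost injective on every small set.

**Theorem 2 ([13, Theorem 3.3]).** *For every $X\subseteq W^F$ with $|X|\le Q^m$,*

$$\sum_{s\in\mathbb F_q}|\Phi_s(X)|\ \ge\ \big(q-(Fm-1)(Q-1)m\big)\,|X| .$$

Put $\eta=F^{-4}$. Since $Fm^2/Q\le\eta$, the average of $|\Phi_s(X)|$ is at least $(1-\eta)|X|$.

**Corollary 3.** *Let $\nu$ be a measure on $W^F$ of mass at most 1, supported on at most $Q^m$ points. There are decoders $D_s:W\to W^F$ with*

$$\mathbb E_s\,\nu\{Y: D_s(\Phi_s(Y))\ne Y\}\le\eta .$$

*Proof.* List the support by non-increasing weight. Let $D_s$ return the first preimage in the list, or zero if there is none. In an initial segment $X$ of the list, exactly $|\Phi_s(X)|$ points are decoded correctly. So on average at most $\eta|X|$ points fail. Finally, $\nu$ is a non-negative combination of the indicator functions of the initial segments. □

We also need two standard lower bounds on tail probabilities.

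**Lemma 4.** *Let $\Delta\neq0$ be a real vector and let $\xi$ have independent uniform signs.*

*(a) $\Pr[\langle\xi,\Delta\rangle\le-\|\Delta\|_2/2]\ge3/32$.*

*(b) If $\Delta$ has at most $K$ non-zero entries and $0<\lambda\le1/2$, then*

$$\Pr[\langle\xi,\Delta\rangle\le-\lambda\|\Delta\|_1]\ \ge\ \tfrac1{24}\exp\big(-K\lambda^2/2-K\lambda^4-6\lambda\sqrt K\big).$$

*Proof.* Part (a) follows from $\mathbb E\langle\xi,\Delta\rangle^4\le3\|\Delta\|_2^4$, the Paley–Zygmund inequality and symmetry.

For (b) we may assume that $\Delta\in\mathbb R^K$ is non-negative. Tilt the signs to have mean $-\lambda$, so that $X=\langle\xi,\Delta\rangle+\lambda\|\Delta\|_1$ is centered. A tilted sign has kurtosis $(1+3\lambda^2)/(1-\lambda^2)\le3$, hence $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. The negative part of $X$ has mean $\mathbb E|X|/2$, so by Cauchy–Schwarz $X<0$ has tilted probability at least $1/12$.

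Under the tilted law, the log-likelihood ratio $\sum_i\ln(1-\lambda\xi_i)$ has mean at most $K(\lambda^2/2+\lambda^4)$ and variance at most $\frac43K\lambda^2$. By Chebyshev's inequality it exceeds its mean by more than $6\lambda\sqrt K$ with probability at most $1/24$. Remove that event and change the measure back. □

### 3.2 Unpredictability of the anchors

A *local distribution* $\mu$ assigns to each set $B$ of at most $r$ variables a probability distribution $\mu_B$ on its legal assignments. For $B'\subseteq B$, the marginal of $\mu_B$ on $B'$ must be within total variation distance $1/n$ of $\mu_{B'}$. This is an approximate solution of the Sherali–Adams relaxation [25]. Such solutions may exist for unsatisfiable formulas, but then they must be spread very thinly.

**Theorem 5.** *Algorithm 1 runs in polynomial time and creates at most $n^{30}$ variables and at most $n^{30}$ anchors. If the formula is satisfiable, the system has a solution. Otherwise every local distribution satisfies*

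$$\mathbb E_x\ \mu_x\{w:\mu_x(w)\ge1/\ell\}\ \le\ 2\beta, \tag{3}$$

*where $x$ is drawn uniformly from the list of anchors.*

Note that the exponent 30 does not depend on $C$. This is what allows the gap to exceed the optimum.

*Proof.* We have $F^J\le nF$, $q^J\le(nF)^{14}$ and $q^{\log_2F}=n^{o(1)}$. So there are at most $n^{29+o(1)}$ anchors and $n^{15+o(1)}$ other variables. The alphabet has polynomial size and the constraints have constant arity, so the system can be written down in polynomial time.

Given a satisfying assignment, compute the variables of step 2 from their constraints. Put $f_u(\mathbf p)=\sum_If_u(\mathbf 1_I)\prod_{i\in I}p_i$, with the sum over the sets $I$ used in step 3a. This is a solution.

Now let the formula be unsatisfiable and fix $\mu$. Let $S_0$ be the set of values that have probability at least $1/\ell$ for some variable. Then $|S_0|\le n^{30}\ell\le\ell^2$. Let $S\supseteq S_0$ be the set of $\mathbb F_q$-linear combinations of at most four elements of $S_0$. Then

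$$|S|^2\le(q\ell^2)^8\le\ell^{17}\le Q^m .$$

Each event $\mathcal E$ below refers to a set $B$ of at most $r$ variables, and $\mu(\mathcal E)$ means $\mu_B(\mathcal E)$. Suppose that constantly many events together refer to at most $r$ variables. We can then evaluate them all under one $\mu_B$, at a cost of $1/n$ each. So monotonicity and the union bound hold for them up to $O(1/n)$, and the constraints inside $B$ may be used. We compare events only in this way.

Fix a check. Draw $\sigma,\tau,\mathbf p$ uniformly, let $u$ be the resulting query, and write

$$[\mathcal E]=\mathbb E_{\sigma,\tau,\mathbf p}\ \mu\big(f_u(\mathbf p)\in S_0\text{ and }\mathcal E\big).$$

It suffices to show that $[\text{true}]$, averaged over the checks, is at most $2\beta$.

*Step 1: every variable $y$ of the query has $[y\notin S]=O(\eta)$.*

This is local decoding of a low-degree polynomial [5]. Fix $\sigma,\tau$ and write $y=f_u(\mathbf p_0)$. Generate $\mathbf p$ as $\mathbf p_0+\lambda\mathbf v$, with $\mathbf v$ uniform in $\mathbb F_q^J$ and $\lambda$ uniform in $\mathbb F_q\setminus\{0\}$. If $\mathbf v=0$, the event is empty.

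Otherwise fix four points of the line, including $\mathbf p_0$. Their distribution under $\mu$ defines a random polynomial $\phi$ of degree at most three. By step 3c of the algorithm, for each $\lambda$ the law of $(y,f_u(\mathbf p))$ is within $2/n$ of the law of $(\phi(0),\phi(\lambda))$. If $\phi(0)\notin S$, interpolation shows that at most three $\lambda$ have $\phi(\lambda)\in S_0$. So the average probability is at most $3/(q-1)+2/n$.

*Step 2: the tag determines the block.*

For every pair $y,y'$ of sibling variables in step 2b, apply Corollary 3 to the law of $(y,y',0,\dots,0)$ restricted to $y,y'\in S$. The decoder for the seed $\tau_i$ turns a value of their parent into guesses for $y$ and $y'$. Composing these decoders downwards gives a guess $\hat Y=(\hat y_1,\dots,\hat y_F)$ as a function of the value of the tag. This function depends only on the block and on $\tau$.

Consider a block of the query. If the guess for $y$ is wrong, then one of the following holds:

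- the guess for the parent is wrong;
- $y\notin S$ or $y'\notin S$;
- both lie in $S$ and the decoder fails on them.

These events involve only the anchor, the tag, the parent, $y$ and $y'$. Step 1 bounds the second. The variables $y,y'$ are selected by $\sigma$ and $\tau_1,\dots,\tau_{i-1}$, independently of $\tau_i$, so Corollary 3 bounds the third by $O(\eta)$. Induction down the binary tree gives

$$[y_i\ne\hat y_i]=O(\eta\log F)\qquad(i=1,\dots,F). \tag{4}$$

*Step 3: the hash value determines the block.*

For a block at height $j$ and a sequence $\tau$, restrict the law of the tag to $S$. Let $\nu$ be the image of this measure under the function $\hat Y$. It is supported on at most $|S|$ points and does not depend on the seed $s=\sigma_j$. Let $D_s$ be its decoders from Corollary 3.

For a block of the query, (4) and the additivity of $\Phi_s$ give, by induction on $i$,

$$[\pi_i\ne\Phi_s(\hat y_1,\dots,\hat y_i,0,\dots,0)]=O(i\eta\log F).$$

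Each step involves only the anchor, the tag, $\pi_{i-1}$, $y_i$ and $\pi_i$. If $y_i\ne D_s(\pi_F)_i$, then one of the following holds:

- $y_i\ne\hat y_i$;
- $\pi_F\ne\Phi_s(\hat Y)$;
- the tag lies outside $S$;
- the tag lies in $S$ and $D_s(\Phi_s(\hat Y))\ne\hat Y$.

We have bounded the first three, and Corollary 3 bounds the last. Hence

$$[y_i\ne D_s(\pi_F)_i]=O(\eta F\log F). \tag{5}$$

*Step 4: the root determines an assignment.*

Compose the decoders of Step 3 down the whole $F$-ary tree. This gives a string $\hat z$ on the leaves as a function of the value of $z_{\mathrm{root},\sigma}$. Neither this variable nor the function depends on the check. Applying (5) along a path, every leaf $v$ of the check has

$$[z_v\ne\hat z_v]=O(\eta JF\log F)=O(1/F).$$

Every legal assignment to the leaves of the check satisfies the check. Together with the root and the anchor, these are at most $t+2$ variables. Therefore

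$$[\text{true}]\le\mathbb E_{\sigma,\tau}\ \mu(\hat z\text{ satisfies the check})+O(1/F).$$

For each $\sigma$, $\tau$ and value of the root, the string $\hat z$ satisfies at most a fraction $\beta$ of the checks. Averaging over the checks gives $\beta+O(1/F)\le2\beta$. □

### 3.3 Hardness of finding small votes

We turn to Algorithm 2. Let

$$K=\big\lfloor(2-\delta)\ln(N\varepsilon^2)/\varepsilon^2\big\rfloor,$$

and let $Z\le2^{L+r}P^2$ be the number of comparisons. From $P\le n^{30(L+r)}$ and the choice of $C$ we get

$$P^3\le\ell\le k\le\ell^{81r},\qquad P^3\le N\varepsilon^2,\qquad Z\le\ell,\qquad K\le\ell^{163ar}. \tag{6}$$

For a vote $\boldsymbol\alpha$, a panel $e$ and an assignment $w$ to some of its variables, let $\alpha_e(w)$ be the total weight of the hypotheses of $e$ whose state extends $w$. The weight is summed over all seats of $e$.

Comparisons control these weights only in the Euclidean norm. The next lemma shows that this suffices to apply Theorem 5 repeatedly, conditioning on one anchor after another in the manner of [22].

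**Lemma 6.** *Let the formula be unsatisfiable. Suppose that for every comparison $(e,e',V)$,*

$$\sum_{w\in W^V}\big(\alpha_e(w)-\alpha_{e'}(w)\big)^2\le16\varepsilon^2. \tag{7}$$

*Then any set $\mathcal R$ of at most $R=K/(\beta c)$ pairs (panel, state) has total weight at most $7\beta$.*

*Proof.* Put $\zeta=1/(3n|W|^r)$. Let $\mathbf x$ be a sequence of $j<L$ anchor positions, and let $w$ be an assignment to their variables. Define $d(w)$ as the largest value of $|\alpha_e(w')-\alpha_{e'}(w')|$ over all comparisons $(e,e',V)$ with $V$ containing these variables, and all $w'\in W^V$ extending $w$. By (7), for each $\mathbf x$,

$$\sum_wd(w)^2\le16Z\varepsilon^2. \tag{8}$$

Let $\bar\alpha(w)$ be the maximum of $\alpha_e(w)$ over the panels that begin with $\mathbf x$. Call $(\mathbf x,w)$ *reliable* if $\bar\alpha(w)>0$ and $d(w)\le\zeta\bar\alpha(w)$.

Fix a reliable pair. Every panel beginning with $\mathbf x$ has $\alpha_e(w)\ge(1-\zeta)\bar\alpha(w)$. Condition the weights of each such panel on $w$. On any set of common variables, two of the resulting distributions differ pointwise by at most $2\zeta/(1-\zeta)\le3\zeta$. On at most $r$ common variables they are therefore within total variation distance $1/n$.

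For each set $B$ of at most $r$ variables, choose such a panel containing $B$ and take its conditional marginal on $B$. This defines a local distribution $\mu$.

Call a value of the $(j+1)$-st anchor $x$ of a panel *likely* if its conditional probability in that panel exceeds $2/\ell$. As $3\zeta\le1/\ell$, such a value has probability at least $1/\ell$ under $\mu_x$. Over the panels beginning with $\mathbf x$, the anchor $x$ is uniform. By (3), the likely values have average conditional probability at most $2\beta+1/n$. Since the weights $\alpha_e(w)$ agree up to a factor $1-\zeta$, the likely values carry at most a fraction $3\beta$ of $\sum_e\alpha_e(w)$.

For a pair (panel $e$, state), let $w_j$ be the restriction of the state to the first $j$ anchors. Call stage $j$ *slow* if $w_j$ is reliable and $\alpha_e(w_{j+1})>(2/\ell)\,\alpha_e(w_j)$. Summing the last bound over all reliable pairs of length $j$ shows that stage $j$ is slow on total weight at most $3\beta$.

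We split $\mathcal R$ into three parts.

(i) *At least $L/2$ stages are slow.* By Markov's inequality these pairs have weight at most $6\beta$.

(ii) *Some $w_j$ with $j<L$ is not reliable.* Then $\alpha_e(w_j)\le d(w_j)/\zeta$. For each $e$ and $j$, at most $R$ assignments $w_j$ arise from $\mathcal R$. By (8) and Cauchy–Schwarz, the total weight is at most

$$PL\,\zeta^{-1}\cdot4\varepsilon\sqrt{RZ}=O\big(\ell^{35r+2}\sqrt{\ln(N)/c}\big)=o(1).$$

(iii) *The remaining pairs.* In at least $L/2$ stages the weight shrinks to at most $2/\ell$ times its previous value. These pairs have total weight at most $R(2/\ell)^{L/2}$. This is $o(1)$ by (6), since $R\le K$ and $L/2=200ar$. □

We can now prove the main result.

**Theorem 7.** *Fix an integer $a\ge1$ and rationals $b>2$ and $0<\delta<1$. In randomized polynomial time, Algorithms 1 and 2 map a formula to an odd integer $k$ and a sample of $N=\lceil\varepsilon^{-b}\rceil$ examples, where $\varepsilon=k^{-a}$, such that the following holds.*

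*(a) If the formula is satisfiable, then $\varrho^*=1/k$, and an unweighted vote of $k$ hypotheses attains this margin.*

*(b) Otherwise, with probability $1-o(1)$, every vote of margin at least $1/k-\varepsilon$ has size greater than $(2-\delta)\ln(N\varepsilon^2)/\varepsilon^2$.*

*Proof.* Both $N$ and $M\le k|W|^{L+r}$ are polynomial in $n$, and so is the running time.

Let a vote put total weight $\omega$ on the spare seats. Its average margin on the examples of step 2a is

$$-\omega+(1-\omega)\frac{G+1}{k-G}=\frac1k-\frac{k+1}{k-G}\Big(\omega-\frac Gk\Big). \tag{9}$$

On those of step 2b the average is $\omega/G$. The two cannot both exceed $1/k$, so $\varrho^*\le1/k$.

If the system has a solution, take in each ordinary seat the hypothesis whose state agrees with it, and take all spare hypotheses. Their entries sum to 1 in every row. This proves (a).

Now let the formula be unsatisfiable. Fix a vote of size at most $K$ whose margin on the fixed examples is at least $1/k-\varepsilon$. We claim that a random example has margin below $1/k-\varepsilon$ with probability at least

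$$p=(N\varepsilon^2)^{-1+\delta/4}. \tag{10}$$

By (9), $\omega\le G/k+\varepsilon\le\beta$. The spare seats contribute $\omega/G$ on average over the shifts of $\chi$. So with probability at least $1/G$ they contribute at most $1/k+\varepsilon/G<1/k+\beta\varepsilon$.

The ordinary seats contribute $\langle\xi,\Delta\rangle$, where $\Delta$ lists for each key the signed weight of its hypotheses. This contribution is independent of the shift. It remains to bound from below the probability that it is at most $-(1+\beta)\varepsilon$.

*Case 1: some comparison violates (7).* It is chosen with probability $1/(2Z)$, and then $\|\Delta\|_2>4\varepsilon$. By Lemma 4a and (6), the margin is too small with probability

$$\Omega(P^{-2})=\Omega\big((N\varepsilon^2)^{-2/3}\big).$$

This is at least $p$.

*Case 2: (7) always holds.* Call a pair (panel, state) *popular* if the vote uses it in more than $\beta c$ seats. There are at most $K/(\beta c)$ popular pairs. By Lemma 6 they have weight at most $7\beta$.

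In the pairing test, call a hypothesis *matched* if the other hypothesis with its key has positive weight. A hypothesis of positive weight whose pair is not popular is matched with probability at most $\beta$. So the expected matched weight is at most $8\beta$, and with probability at least $1/2$ the matched weight is at most $16\beta$.

In that event $\|\Delta\|_1\ge1-17\beta$, and $\Delta$ has at most $K$ non-zero entries. Take $\lambda=(1+20\beta)\varepsilon$. Since $\beta=\delta/1000$,

$$\lambda\|\Delta\|_1\ge(1+\beta)\varepsilon,\qquad K\lambda^2/2\le(1-\delta/3)\ln(N\varepsilon^2).$$

Moreover $K\lambda^4+6\lambda\sqrt K=O(\sqrt{\log n})$, while $N\varepsilon^2\ge n$. Lemma 4b now gives (10).

Finally we treat all such votes at once. For a fixed support, the rows with margin below $1/k-\varepsilon$ form a halfspace in at most $K$ dimensions. On any $2N$ rows, votes of size at most $K$ therefore induce at most $\Pi=M^K(2N+1)^{K+1}$ such sets. There are $N'\ge N/2$ random examples, and

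$$pN'\ge\tfrac12\varepsilon^{-2}(N\varepsilon^2)^{\delta/4},\qquad \ln\Pi=O(\varepsilon^{-2}\log^2n).$$

By the double sampling bound [6], valid when $pN'\ge8$, the probability that the examples miss some such set of measure at least $p$ is at most $2\Pi\,2^{-pN'/2}=o(1)$. □

### 3.4 Consequences for votes and hyperplanes

For each $b>2$, Theorem 7 matches the upper bound of [12] up to a constant factor. As $b$ grows, it matches (1) including the constant.

**Corollary 8.** *Unless NP = RP, for no $\delta>0$ does a randomized polynomial-time algorithm solve any of the tasks (A), (B), (C) of Section 1.*

*Proof.* We may assume that $\delta<1$ is rational. For (A) and (B), apply Theorem 7 with $\delta/2$ in place of $\delta$ and with $b=8/\delta$. Since $\ln(N\varepsilon^2)\ge(1-2/b)\ln N$, the bound in part (b) is at least $(2-\delta)\ln(N)/\varepsilon^2$. For (A) take $a=1$, so that $1/k-\varepsilon=0$. For (B) take $a\ge1/\delta$.

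For (C) take $\theta=1/k-\varepsilon$, and choose $a$ and $b>2$ with $1/a+b(1-\delta)<2$. Then $kN^{1-\delta}\le\varepsilon^{-2}\le K$.

In each case, run the algorithm up to its time bound and verify the size and margin of its output. This decides satisfiability with bounded error, which implies NP = RP. □

With real-valued features, additional examples can force the coefficients to be almost non-negative. This gives a polynomial gap for the sparse hyperplane problem of [2].

**Corollary 9.** *For every integer $a\ge1$, it is NP-hard under randomized reductions to distinguish samples in $\mathbb R^M$ that can be separated by a hyperplane using $k$ coordinates from samples for which more than $k^{2a}$ coordinates are needed. Here $k$ is at least a fixed positive power of the input size.*

*Proof.* Apply Theorem 7 with $b=3$ and $\delta=1/2$, and put $\kappa=\varepsilon/(4M)$. As positive points take the vectors $U_i-(1/k-\varepsilon/2)\mathbf 1$ for the rows $U_i$, and $\mathbf e_j+\kappa\mathbf 1$ for $j=1,\dots,M$. Take their negatives as negative points. In the satisfiable case the vote of Theorem 7a separates them.

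Conversely, the normal $\mathbf w$ of a separating hyperplane has positive inner product with every positive point. Summing over the second family gives $\sum_jw_j>0$, so we may scale this sum to 1. Then $w_j>-\kappa$ for all $j$, and $U_i\mathbf w>1/k-\varepsilon/2$ for all $i$.

Deleting the negative coefficients and renormalizing moves $\mathbf w$ by at most $2M\kappa=\varepsilon/2$ in the $\ell_1$-norm. The result is a vote of margin at least $1/k-\varepsilon$. In the unsatisfiable case it therefore has more than $K\ge k^{2a}$ non-zero entries. □

## 4 Conclusion

The bound $2\ln(N)/\varepsilon^2$ of [23] takes no account of how small the best ensemble is. We have shown that, unless NP = RP, no efficient algorithm can improve its leading term, even when the best ensemble has only $\varepsilon^{-\delta}$ members. In the same sense AdaBoost is an optimal approximation algorithm for the smallest consistent majority vote.

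These are worst-case results, and the reduction is randomized. The sharp constant is proved for convex combinations, for $\varrho^*$ near zero and for polynomially small $\varepsilon$. Some restriction on $\varepsilon$ is to be expected, since for fixed $\varepsilon$ all supports up to the size (1) can be searched in quasi-polynomial time. We do not know whether (A) holds with the same constant for base classes that are closed under negation.

## References

[1] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *TheoretiCS*, 2, 2023.

[2] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209:237–260, 1998.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

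[4] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.

[5] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *Proc.\ STACS*, 1990.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[7] M. Cheraghchi. *Applications of Derandomization Theory in Coding.* PhD thesis, EPFL, 2010.

[8] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc.\ STOC*, 2014.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[10] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *Proc.\ COLT*, 2015.

[11] Y. Freund and R.E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

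[12] A. Grønlund, K.G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. In *Proc.\ ICML*, 2019. arXiv:1901.10789.

[13] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[14] J. Kilian. A note on efficient zero-knowledge proofs and arguments. In *Proc.\ STOC*, 1992.

[15] P. Klein and N.E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. In *Proc.\ IPCO*, 1999.

[16] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981, 1994.

[17] D.D. Margineantu and T.G. Dietterich. Pruning adaptive boosting. In *Proc.\ ICML*, 1997.

[18] R.C. Merkle. A certified digital signature. In *Proc.\ CRYPTO*, 1989.

[19] M. Naor and M. Yung. Universal one-way hash functions and their cryptographic applications. In *Proc.\ STOC*, 1989.

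[20] OpenAI. Ten advances in mathematics and theoretical computer science, chapter on the closest vector problem. Preprint, 2026.

[21] A. Prairie and L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791, 2026.

[22] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc.\ SODA*, 2012.

[23] G. Rätsch and M.K. Warmuth. Marginal boosting. NeuroCOLT2 Technical Report NC2-TR-2001-097, 2001.

[24] G. Rätsch and M.K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6:2131–2152, 2005.

[25] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

[26] C. Tamon and J. Xiang. On the boosting pruning problem. In *Proc.\ ECML*, 2000.
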